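# Tight approximation ratios for pooled sorting pipelines and equivariant spanning tree pipelines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pipeline made of a statistical model and a combinatorial optimization layer can only inherit an approximation guarantee that its architecture is able to express. We determine the best such guarantee for two families of architectures.

We first consider scheduling $n$ jobs with release dates on a single machine. Each job is scored from its own data and from a continuous $k$-dimensional summary of the instance, and the jobs are sorted by score, without post-processing. For $k\ge1$, the best approximation ratio is $\Theta(1+(\log n/k)^{1/4})$ for total completion time and $\Theta(1+(n/k)^{1/4})$ for total weighted completion time. For $k=0$, the ratios are $\Theta(n^{1/4})$ and $\Theta(n^{1/3})$. The lower bounds allow unlimited precision and an arbitrary, possibly randomized, scoring function. In contrast, two rank features per job give ratio $6$.

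We then consider the two stage maximum weight spanning tree problem with $K$ scenarios. With worst case tie-breaking in the Kruskal layer, no equivariant model improves on the ratio $K/(2K-1)$ of the pipeline of Parmentier (2021).

## 1 Introduction

One way to build a heuristic for a hard combinatorial problem is to let a statistical model write the objective of an easy one. Consider the problem

$$\min_{y\in\mathcal Y(x)}c(y,x),\tag{Pb}$$

where $x$ is an instance, and let $c^*(x)$ be its optimal value. A pipeline for (Pb) has the form

$$x\ \xrightarrow{\ \text{statistical model}\ }\ \theta\ \xrightarrow{\ \text{optimization layer}\ }\ y,$$

possibly followed by a post-processing. Parmentier (2021) recommends equivariant models, which apply the same predictor to every element of the instance. He proves that, under a stability hypothesis, a pipeline learned from unsolved instances asymptotically retains, in expectation, the guarantee of an approximation algorithm that it can encode. This leaves open which guarantees an architecture can encode. We answer this question for natural architectures on two of his three applications.

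**Running example: single machine scheduling.** A job is a triple $x_j=(r_j,p_j,v_j)$ made of a release date $r_j\ge0$, a processing time $p_j\ge0$ and a weight $v_j>0$. A schedule $y$ is a total order $\preceq$ on the $n$ jobs. Job $j$ completes at time $C_j=\max(r_j,C_{j^-})+p_j$, where $j^-$ is its predecessor and $C_{j^-}=0$ for the first job. The cost is $c(y,x)=\sum_jv_jC_j$. The case of unit weights is the problem $1|r_j|\sum_jC_j$ considered by Parmentier (2021).

**Running example pipeline.** The model gives each job a score $\theta_j$, and the layer sorts the jobs by nondecreasing score. We return this order. With a linear model, this is the heuristic PMLH of Parmentier and T'Kindt (2021).

**Context available to the statistical model.** A good score for a job depends on the other jobs. Many architectures supply this context by *pooling*: they compute a few statistics of the instance and show the same statistics to every job. We call the number of pooled statistics the *width* of the model. Another option is to give each job its *rank* for some quantity, as suggested in Section 2.3 of Parmentier (2021). We will see that the two options have very different power.

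**Related works.** The generalization bounds of Aubin-Frankowski et al. (2024) compare a learned pipeline with the best pipeline of its class, and set aside the gap between that pipeline and the optimum. Schiffer et al. (2026) survey the few upper bounds on this gap. We are not aware of earlier matching lower bounds for either problem studied here.

The scheduling problem itself is easy to approximate. Without release dates, it is solved by sorting by $p_j/v_j$ (Smith, 1956). Sorting according to a preemptive schedule gives ratio $2$ for unit weights (Phillips et al., 1998) and, with randomization, $1.6853$ for general weights (Goemans et al., 2002). Afrati et al. (1999) give approximation schemes. Our lower bounds are therefore caused by the architecture alone. Models of width zero are static priority rules, and are related to the fixed priority algorithms of Borodin et al. (2003).

Pooling is the basis of Deep Sets (Zaheer et al., 2017). Wagstaff et al. (2021) and Syed et al. (2026) use topological arguments to bound the latent dimension needed for universal approximation. Zweig and Bruna (2022) separate pooled from pairwise architectures on a constructed target function. These results concern the approximation of a prescribed function, whereas a pipeline may output any good solution. The topological arguments find two inputs with the same summary. This does not force a large ratio, because one scoring function may serve both inputs well. We use a fixed point argument instead.

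Sato et al. (2019) obtain tight ratios for message passing networks from distributed computing lower bounds. It is also well known that an equivariant map cannot break the symmetries of its input; see Kaba and Ravanbakhsh (2023). Our spanning tree result computes the exact cost of this fact in front of a Kruskal layer.

**Contributions.**

1. We determine, up to absolute constants and for all $n$ and $k$, the best ratio of a sorting pipeline with a continuous summary of width $k$ (Theorem 2). A constant ratio needs width $\Omega(\log n)$ for unit weights and $\Omega(n)$ for general weights. Two ranks per job, counted with weights, give ratio $6$ (Proposition 1).
2. We carry the lower bounds over to the learning problem. For every perturbed linear model with fixed features of width $k$ and a compact parameter set, one distribution of instances is hard for all parameters (Corollary 4). For summaries of $k$ bits, one explicit distribution is hard for all models (Proposition 5).
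3. We prove that $K/(2K-1)$ is exactly the best ratio of an equivariant model in Parmentier's two stage spanning tree pipeline, with worst case tie-breaking (Theorem 6).

The scheduling lower bounds do not apply to pipelines that use ranks, features of a preemptive schedule, or local search. They show that pooling cannot replace these ingredients.

Section 2 defines the models and treats rank features. Section 3 proves the trade-off between width and ratio, and Section 4 draws consequences for learning. Section 5 deals with spanning trees. The fixed point lemma is proved in Appendix A.

## 2 Designing sorting pipelines

### 2.1 Models of bounded width

Let $\mathcal X_n=([0,\infty)^2\times(0,\infty))^n$ be the set of instances with $n$ jobs, and let $\mathcal X_n^1$ be the subset with unit weights. A *model of width $k$* on one of these sets has the form

$$\theta_j=f\big(x_j,\gamma(x),\xi,\xi_j\big).\tag{1}$$

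The *summary* $\gamma$ is a deterministic continuous map from instances to $\mathbb R^k$. The random variables $\xi,\xi_1,\dots,\xi_n$ are independent, their laws do not depend on $x$, and $\xi_1,\dots,\xi_n$ are identically distributed. The *readout* $f$ is arbitrary, except that it is measurable in its last two arguments. Both $\gamma$ and $f$ may depend on $n$, and neither has to be efficiently computable.

The *ratio* of the model is the supremum of $\mathbb E[c(y,x)]/c^*(x)$ over the instances with $c^*(x)>0$, where $y$ sorts the scores and breaks ties by index. We write $\rho(n,k)$ and $\rho^1(n,k)$ for the infimum of this ratio over models of width $k$ on $\mathcal X_n$ and $\mathcal X_n^1$ respectively. Our upper bounds hold for every tie-breaking. All the results therefore also hold under the worst case convention of Parmentier (2021).

**Examples.** Features 4 to 14 in Table 1 of Parmentier and T'Kindt (2021) depend only on $x_j$, $\sum_ir_i$ and $\sum_ip_i$. Any predictor built on them has width $2$.

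More generally, consider a continuous network that processes all jobs identically and lets them interact only through global pooling. It has the form (1), where $k$ is the number of pooled coordinates summed over all layers. This covers sum, maximum and attention pooling, linear attention, and attention through a set of latent vectors. It does not cover full self-attention.

The variable $\xi$ can represent a perturbation of the model parameters, as in Parmentier (2021). The variables $\xi_j$ can represent independent perturbations of the scores, as in Berthet et al. (2020).

### 2.2 Estimating the optimum

Write $v(J)=\sum_{j\in J}v_j$ and $s_j=p_j/v_j$, and define

$$R=\sum_jv_jr_j,\qquad Q=\sum_{i,j}v_iv_j\min(s_i,s_j)=\sum_{i,j}\min(v_ip_j,v_jp_i).$$

For a given schedule, define

$$A=\sum_jv_j\max_{i\preceq j}r_i,\qquad B=\sum_jv_j\sum_{i\preceq j}p_i.$$

Every schedule costs at least $R$, and at least $B\ge Q/2$. Moreover, $C_j\le\max_{i\preceq j}r_i+\sum_{i\preceq j}p_i$. Hence

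$$R\le c^*(x),\qquad Q\le2c^*(x),\qquad c(y,x)\le A+B.\tag{2}$$

### 2.3 Rank features

Define the ranks $N_j^r=v(\{i:r_i\ge r_j\})$ and $N_j^s=v(\{i:s_i\ge s_j\})$. For unit weights, they are $n$ times the empirical distribution functions of the statistics $-r_j$ and $-p_j$, which are features of the kind proposed by Parmentier (2021).

**Proposition 1.** *Sorting by $\theta_j=-\min(N_j^r,N_j^s)$ gives a schedule of cost at most $2R+2Q\le6c^*(x)$.*

The rule interleaves two orders, starting from their ends. It is in the spirit of ordinal scheduling (Liu et al., 1996) and of the composition of schedules of Stein and Wein (1997). It serves as a point of comparison and as an upper bound on $c^*(x)$.

*Proof.* For any $t\ge0$, the jobs with $N_i^r\le t$ have total weight at most $t$, since they are all counted in the rank of the one with the smallest release date. The same holds for $N^s$. Therefore

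$$v(\{j:j\succeq i\})\le2\min(N_i^r,N_i^s)\quad\text{for every job }i.$$

It follows that

$$B=\sum_ip_i\,v(\{j:j\succeq i\})\le2\sum_i\sum_{j:\,s_j\ge s_i}v_iv_js_i\le2Q.$$

For $0\le t<\max_jr_j$, let $i(t)$ be the first scheduled job whose release date exceeds $t$. Then

$$A=\int_0^{\max_jr_j}v(\{j:j\succeq i(t)\})\,dt\le2\int_0^\infty v(\{j:r_j>t\})\,dt=2R.$$

We conclude with (2). ∎

## 3 Width and approximation ratio

**Theorem 2.** *For $n\ge2$, the best ratios of sorting pipelines with a model of the form (1) are as follows, with absolute implied constants.*

| | $k=0$ | $k\ge1$ |
|---|---|---|
| Unit weights, $\rho^1(n,k)$ | $\Theta(n^{1/4})$ | $\Theta\big(1+(\log n/k)^{1/4}\big)$ |
| General weights, $\rho(n,k)$ | $\Theta(n^{1/3})$ | $\Theta\big(1+(n/k)^{1/4}\big)$ |

*The upper bounds are attained by explicit deterministic equivariant models.*

We comment on the statement before giving its proof.

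**Optimal static rules.** For $k=0$, both upper bounds are attained by

$$\theta_j=\frac{\max(r_j,\sqrt n\,p_j)}{\sqrt{v_j}}.\tag{3}$$

The weight enters through its square root, unlike in Smith's rule.

**Value of a pooled statistic.** For unit weights, the single statistic $Q$ lowers the ratio from order $n^{1/4}$ to order $(\log n)^{1/4}$. Further statistics only help at the rate $k^{-1/4}$. In particular, no fixed width gives a guarantee independent of the instance size. The lower bounds apply to all the examples of Section 2.1. The upper bounds use a general continuous summary, and we do not claim that sum pooling attains them.

**Nature of the hard instances.** The result is asymptotic, and we have not optimized constants. For $k\ge1$, the hard instances mix many time scales. Their largest and smallest scales differ by a factor polynomial in $n$ for unit weights, and exponential in $n$ for general weights.

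### 3.1 Upper bounds

Define the nonincreasing function $N(t)=v(\{j:s_j>t\})$, and let

$$V(t)=\int_0^tN=\sum_jv_j\min(s_j,t),\qquad G(t)=\int_0^tN^2=\sum_{i,j}v_iv_j\min(s_i,s_j,t).$$

We have $G(\infty)=Q$ and

$$\sum_{i:\,s_i\le t}p_i\le V(t),\qquad\sum_jv_jV(s_j)=Q,\qquad V(t)\le\sqrt{Qt},\tag{4}$$

the last relation being the Cauchy–Schwarz inequality.

Set $\Lambda=n$ for general weights and $\Lambda=1+\ln n$ for unit weights. Then

$$\sum_jv_j\sqrt{s_j}\le\sqrt{\Lambda Q}.\tag{5}$$

For general weights, this follows from Cauchy–Schwarz and $\sum_jv_j^2s_j\le Q$. For unit weights, number the jobs so that $p_1\ge\dots\ge p_n$. Then $Q=\sum_j(2j-1)p_j$, and $(\sum_j\sqrt{p_j})^2\le(\sum_j1/j)(\sum_jjp_j)\le\Lambda Q$.

**Width $k\ge1$.** The summary describes $V$ through knots that split $Q$ into equal parts, a standard device in nonlinear approximation (see DeVore et al., 1989).

If $Q>0$, the function $G$ is strictly increasing on $[0,\max_js_j]$ and equals $Q$ afterwards. For $0\le l\le k-1$, let $t_l$ be the unique solution of $G(t_l)=lQ/k$. If $Q=0$, set $t_l=0$. The summary is

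$$\gamma(x)=(Q,t_1,\dots,t_{k-1}).$$

It is continuous. Indeed, $G$ is jointly continuous in $x$ and $t$, and $0\le t_l\le\max_js_j$. At an instance with $Q>0$, every limit point of $t_l$ solves the defining equation, whose solution is unique. At an instance with $Q=0$, we have $\max_js_j=0$.

When $Q=0$, we take $\theta_j=r_j$, which is optimal. Suppose now that $Q>0$. Set $t_k=\infty$ and $I_l=[t_{l-1},t_l)$. Writing $|I|$ for the length of an interval, define

$$\widehat V(t)=\sqrt{Q/k}\ \sum_{l=1}^k\sqrt{|I_l\cap[0,t]|}.$$

This function is strictly increasing and is determined by $\gamma(x)$. We claim that

$$V(t)\le\widehat V(t)\le V(t)+\sqrt{2Qt/k}.\tag{6}$$

The first inequality is Cauchy–Schwarz on each $I_l$, since $\int_{I_l}N^2=Q/k$. For the second, let $l\le k-1$. As $N$ is nonincreasing, it is at most $\sqrt{Q/(k|I_l|)}$ on $I_{l+1}$. Combined with $\int_{I_{l+1}}N^2=Q/k$, this gives

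$$\int_{I_{l+1}}N\ge\sqrt{Q|I_l|/k}.$$

If $t\in I_h$, the terms of $\widehat V(t)$ with $l\le h-2$ therefore sum to at most $V(t)$. At most two other terms are nonzero, and they sum to at most $\sqrt{2Qt/k}$. This proves (6).

Let $\mu=1+\sqrt{2\Lambda/k}$ and $\lambda=\sqrt{2\mu}$, and use the scores

$$\theta_j=\max\big(r_j,\widehat V(s_j)/\lambda\big).$$

Equations (4), (5) and (6) give $\sum_jv_j\widehat V(s_j)\le\mu Q$. Since $i\preceq j$ implies $r_i\le\theta_j$, we obtain $A\le R+\mu Q/\lambda$.

To bound $B$, fix $j$ and let $s=\max_{i\preceq j}s_i$. We have $\sum_{i\preceq j}p_i\le V(s)\le\widehat V(s)\le\lambda\theta_j$. If $\theta_j=r_j$, this is at most $\lambda r_j$. Otherwise $\widehat V(s)\le\widehat V(s_j)$, so that $s\le s_j$ and $V(s)\le V(s_j)$. Hence $B\le\lambda R+Q$, and (2) gives

$$c(y,x)\le\big(3+2\sqrt{2\mu}\big)\,c^*(x)=O\big(1+(\Lambda/k)^{1/4}\big)\,c^*(x).$$

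**Width zero, unit weights.** Use (3) and write $\lambda=\sqrt n$. We have $\max_{i\preceq j}r_i\le\min(R,\theta_j)\le r_j+\min(R,\lambda p_j)$. By (4),

$$A\le R+\lambda V(R/\lambda)\le R+\sqrt{\lambda QR}.$$

Every job $i\preceq j$ satisfies $p_i\le\theta_j/\lambda$, and so

$$B\le\sum_j\big(V(p_j)+V(r_j/\lambda)\big)\le Q+\sqrt{Q/\lambda}\sum_j\sqrt{r_j}\le Q+\sqrt{nQR/\lambda}.$$

By (2), the ratio is at most $3+2\sqrt2\,n^{1/4}$.

**Width zero, general weights.** Use (3) again. Jobs of score zero come first and complete at time zero. For $h\in\mathbb Z$, let $J_h=\{j:8^h\le\theta_j<8^{h+1}\}$. Let $R_h$ and $Q_h$ be the values of $R$ and $Q$ for the jobs of $J_h$ alone, and set $O_h=R_h+Q_h$. Then $\sum_hO_h\le R+Q\le3c^*(x)$.

We first bound the time used by $J_h$. For $j\in J_h$, we have $r_j^3\le64^{h+1}v_jr_j\le64^{h+1}R_h$ and $v_j\ge np_j^2/64^{h+1}$. With $\Pi=\sum_{j\in J_h}p_j$, the second inequality gives

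$$\frac{64^{h+1}}nQ_h\ge\sum_{i,j\in J_h}p_ip_j\min(p_i,p_j)=\int_0^\infty\Big(\sum_{j\in J_h:\,p_j>t}p_j\Big)^2dt\ge\int_0^{\Pi/n}(\Pi-nt)^2dt=\frac{\Pi^3}{3n}.$$

Consequently $T_h:=\max_{j\in J_h}r_j+\Pi$, taken to be zero if $J_h$ is empty, satisfies

$$T_h\le(1+3^{1/3})\,4^{h+1}O_h^{1/3}\le10\cdot4^hO_h^{1/3}.$$

We next bound the weight of $J_h$. A job of $J_h$ with $r_j\ge8^h\sqrt{v_j}$ satisfies $v_j\le4^{-h}(v_jr_j)^{2/3}$. By Hölder's inequality, such jobs weigh at most $4^{-h}n^{1/3}R_h^{2/3}$ in total.

Let $W$ be the total weight of the other jobs of $J_h$. Each of them has $s_j\ge8^h/\sqrt{nv_j}\ge8^h/\sqrt{nW}$. Hence $Q_h\ge8^hW^{3/2}/\sqrt n$, that is, $W\le4^{-h}n^{1/3}Q_h^{2/3}$. Altogether, $v(J_h)\le2n^{1/3}4^{-h}O_h^{2/3}$.

The jobs of $J_h$ complete by time $\sum_{g\le h}T_g$. Using $O_h^{2/3}O_g^{1/3}\le\frac23O_h+\frac13O_g$, we get

$$c(y,x)\le20n^{1/3}\sum_h\sum_{g\le h}4^{g-h}O_h^{2/3}O_g^{1/3}\le\frac{80}3n^{1/3}\sum_hO_h\le80n^{1/3}c^*(x).$$

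### 3.2 Lower bounds for width zero

Here and below, we pad instances to $n$ jobs with *null jobs* $(0,0,1)$. They do not change the optimum.

For two job types $X$ and $Y$, let $\pi(X,Y)=\mathbb P[f(X,\xi,\xi_1)\le f(Y,\xi,\xi_2)]$. If the copies of $X$ have smaller indices than those of $Y$, a given copy of $X$ precedes a given copy of $Y$ with probability $\pi(X,Y)$. For an integer $a\ge1$, consider the types

$$P=(0,1,1),\qquad D=(a^2,0,1),\qquad E=(a,0,1/a),\qquad F=(a^2,0,a).$$

Each row of the table below describes an instance. The bound on the expected cost counts only the copies of $Y$. They wait either for the release of the single copy of $X$, or for the processing of the copies of $X$ that precede them. The bound on $c^*$ comes from scheduling all copies of $Y$ first.

| $(X,Y)$ | Copies of $X$ | Copies of $Y$ | Expected cost at least | $c^*$ at most |
|---|---|---|---|---|
| $(D,P)$ | $1$ | $a$ | $a^3\pi(D,P)$ | $2a^2$ |
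| $(P,D)$ | $a^3$ | $a^4$ | $a^7\pi(P,D)$ | $3a^6$ |
| $(E,P)$ | $1$ | $1$ | $a\,\pi(E,P)$ | $2$ |
| $(P,F)$ | $a^3$ | $a^3$ | $a^7\pi(P,F)$ | $3a^6$ |
| $(F,E)$ | $1$ | $a^3$ | $a^4\pi(F,E)$ | $2a^3$ |

Each row shows that the ratio is at least $a\,\pi(X,Y)/3$. Since $\pi(D,P)+\pi(P,D)\ge1$, we get $\rho^1(n,0)\ge a/6$ whenever $n\ge2a^4$.

Three scores cannot decrease strictly around a cycle, so $\pi(E,P)+\pi(P,F)+\pi(F,E)\ge1$. Hence $\rho(n,0)\ge a/9$ whenever $n\ge2a^3$.

### 3.3 Lower bounds for positive width

Once the value of the summary is fixed, the readout is a static rule, and we can build an instance on which it fails. The difficulty is that this instance may have a different summary. The following lemma lets us close the loop.

Let $\mathcal T$ be the star obtained by gluing $m$ copies of $[0,1]$ at $0$. Its points are written $(\omega,t)$ with $\omega\in[m]$ and $t\in[0,1]$, and its *leaves* are the points $(\omega,1)$. Let $\mathcal U$ be the set of nonnegative $q\times m$ arrays in which every row has mean $1$. For $u\in\mathcal U$ and $\tau\in\mathcal T^q$, define

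$$S(u,\tau)=\sum_{i=1}^q\sum_{\omega=1}^mu_{i,\omega}\,\mathbf 1\{\tau_i=(\omega,1)\}.$$

**Lemma 3.** *Let $\Gamma:\mathcal T^q\to\mathbb R^k$ be continuous, with $k\ge1$, and let $u:\mathbb R^k\to\mathcal U$ be any map. Then*

$$\sup_{\tau\in\mathcal T^q}S\big(u(\Gamma(\tau)),\tau\big)\ge q-k.$$

Against a constant array, one can collect $q$ by choosing a largest entry in each row. The lemma says that each continuous measurement of $\tau$ saves at most one unit, however large $m$ is. It is proved in Appendix A.

Fix an integer $a\ge1$. We prove that

$$\rho(n,k)\ge\frac a{56}\ \text{ if }n\ge8ka^4,\qquad\rho^1(n,k)\ge\frac a{56}\ \text{ if }n\ge2^{5ka^4}.\tag{7}$$

Since ratios are at least $1$, this will complete the proof of Theorem 2.

**Instances with general weights.** Take $q=2k$ and $m=a^4$. We use scales $\ell=1,\dots,qm$, grouped into $q$ blocks. Block $i$ consists of the scales $\ell(i,\omega)=(i-1)m+\omega$ for $\omega\in[m]$. Scale $\ell$ has two job types,

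$$P_\ell=(0,\,2^{-\ell},\,a2^\ell),\qquad D_\ell=(a2^{-\ell},\,0,\,2^\ell).$$

For a type $X=(r,p,v)$, let $X(t)$ move linearly from $(0,0,1)$ to $(0,0,v)$ for $t\in[0,\frac12]$, and then linearly to $X$ for $t\in[\frac12,1]$. Given $\tau\in\mathcal T^q$, the instance $x(\tau)$ contains:

- a *background*, made of one copy of $P_\ell$ and one copy of $D_\ell$ for every scale $\ell$;
- for each block $i$, a *spike*, made of $a^2$ copies of $P_\ell(t)$ and $a^4$ copies of $D_\ell(t)$, where $\tau_i=(\omega,t)$ and $\ell=\ell(i,\omega)$.

The indices are fixed independently of $\tau$, with all $P$ jobs before all $D$ jobs. At the center of the star, a spike consists of null jobs whatever $\omega$ is. The map $\tau\mapsto x(\tau)$ is thus well defined and continuous. It uses at most $4a^4q=8ka^4$ jobs.

**Cost of an optimal schedule.** Suppose first that every $\tau_i$ is a leaf. There are $2qa^4$ jobs of the types $D_\ell$, and each contributes $a$ to $R$. Hence $R=2qa^5$.

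Let $M_\ell$ be the number of copies of $P_\ell$. In each block, $\sum_\ell M_\ell^2=(a^4-1)+(a^2+1)^2\le4a^4$. Using $2M_\ell M_{\ell'}\le M_\ell^2+M_{\ell'}^2$, we get

$$Q=a\sum_{\ell,\ell'}M_\ell M_{\ell'}2^{-|\ell-\ell'|}\le3a\sum_\ell M_\ell^2\le12qa^5.$$

Moving $\tau_i$ from a leaf toward the center increases no term of $R$ or $Q$. By Proposition 1,

$$0<c^*(x(\tau))\le28qa^5=56ka^5\quad\text{for all }\tau.\tag{8}$$

**Cost of the pipeline.** For $z\in\mathbb R^k$, define

$$\pi_\ell(z)=\mathbb P\big[f(P_\ell,z,\xi,\xi_1)\le f(D_\ell,z,\xi,\xi_2)\big],$$

and let $\bar\pi_i(z)$ be the mean of $\pi_\ell(z)$ over the scales of block $i$. Fix $\tau$ and let $z=\gamma(x(\tau))$. A given copy of $P_\ell$ precedes a given copy of $D_\ell$ with probability $\pi_\ell(z)$. Each of the two orders has a price.

With probability $1-\pi_\ell(z)$, the background job $P_\ell$ waits for the release of the background job $D_\ell$. It then costs at least $a2^\ell\cdot a2^{-\ell}=a^2$. The background of block $i$ therefore has expected cost at least $a^6(1-\bar\pi_i(z))$.

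Now suppose that $\tau_i=(\omega,1)$, and let $\ell=\ell(i,\omega)$. Each copy of $D_\ell$ in the spike is preceded, in expectation, by at least $a^22^{-\ell}\pi_\ell(z)$ units of processing. These $a^4$ jobs of weight $2^\ell$ have expected cost at least $a^6\pi_\ell(z)$.

Set $u_{i,\omega}(z)=1-\bar\pi_i(z)+\pi_{\ell(i,\omega)}(z)$. Then $u(z)\in\mathcal U$. The two estimates concern disjoint sets of jobs, so they add up to

$$\mathbb E\big[c(y,x(\tau))\big]\ge a^6\,S\big(u(\gamma(x(\tau))),\tau\big).\tag{9}$$

Apply Lemma 3 with $\Gamma(\tau)=\gamma(x(\tau))$. The supremum of the right-hand side of (9) is at least $a^6(q-k)=ka^6$. Together with (8), this proves the first part of (7).

**Instances with unit weights.** Replace each copy of $P_\ell$ by a bundle of $a2^\ell$ jobs $(0,4^{-\ell}/a,1)$, and each copy of $D_\ell$ by a bundle of $2^\ell$ jobs $(a2^{-\ell},0,1)$.

Reserve separate indices for the spike of every scale. If $\tau_i=(\omega,t)$, the spike of scale $\ell(i,\omega)$ has its release dates and processing times multiplied by $t$, and the other spikes of block $i$ consist of null jobs. The map $\tau\mapsto x(\tau)$ is again continuous. The number of jobs is

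$$\sum_{\ell=1}^{2ka^4}2^\ell(a+1+a^3+a^4)\le8a^4\,2^{2ka^4}\le2^{5ka^4}.$$

A bundle has the same total weight, release date and ratio $s_j$ as the job it replaces. So $R$ and $Q$ are unchanged when all $\tau_i$ are leaves, they are no larger elsewhere, and (8) holds.

Define $\pi_\ell(z)$ with the two new job types. Each job of the background bundle $P_\ell$ follows a fixed job of the background bundle $D_\ell$ with probability $1-\pi_\ell(z)$. This gives the same bound for the background. The bound for a spike is unchanged, by linearity of expectation. Thus (9) holds, and Lemma 3 gives the second part of (7). This completes the proof of Theorem 2. ∎

**Remark.** Zero processing times are only a convenience. Add $\eta>0$ to every processing time in Sections 3.2 and 3.3, and define the probabilities $\pi$ with the shifted types. The lower bounds on the cost are unaffected. The optimum grows by at most $n\eta\sum_jv_j$, which tends to zero with $\eta$, uniformly over the instances used.

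## 4 Consequences for learning by experience

Theorem 2 is a worst case statement, while a learning algorithm adapts its parameter to a distribution. We show in two settings that this adaptation does not remove the lower bounds.

### 4.1 Perturbed linear models

Fix a continuous summary $\gamma$ of width $k\ge0$ and arbitrary features $\phi(x_j,\gamma(x))\in\mathbb R^d$, of any dimension $d$. Fix also a nonempty compact set $\mathcal W\subset\mathbb R^d$ and $\sigma>0$. Following Parmentier (2021), consider the scores $\theta_j=\langle w+\sigma Z,\phi(x_j,\gamma(x))\rangle$, where $Z$ is a standard Gaussian vector. For an instance with $c^*(x)>0$, let $L_x(w)=\mathbb E_Z[c(y,x)]/c^*(x)$.

**Corollary 4.** *For every $\rho'<\rho(n,k)$, there is a finitely supported distribution on $\mathcal X_n$ such that $\mathbb E_x[L_x(w)]>\rho'$ for all $w\in\mathcal W$. The same holds with $\rho^1(n,k)$ and $\mathcal X_n^1$.*

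The distribution may depend on the features, on $\mathcal W$ and on $\sigma$. On this distribution, the perturbed risk exceeds $\rho'$ for every learning algorithm and every training set size.

*Proof.* Each $L_x$ is the Gaussian convolution of a bounded measurable function, and so belongs to the space $C(\mathcal W)$ of continuous functions. Suppose that the statement fails. The convex hull of the functions $L_x$ is then disjoint from the open convex set $\mathcal O=\{h\in C(\mathcal W):\min h>\rho'\}$.

By the Hahn–Banach theorem, there is a nonzero continuous linear functional $\nu$ such that $\nu(L_x)\le\inf_{\mathcal O}\nu$ for all $x$. Since $\nu$ is bounded below on $\mathcal O$, it is positive. By the Riesz representation theorem, we can normalize it to a probability measure on $\mathcal W$, and then $\inf_{\mathcal O}\nu=\rho'$.

Taking $\xi=(w,Z)$ with $w\sim\nu$ gives a model of the form (1) with ratio at most $\rho'$. This is a contradiction. ∎

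### 4.2 Summaries with finite precision

We now replace continuity by a bound on the number of values of the summary.

**Proposition 5.** *Let $k\ge1$, $a$ and $n$ satisfy either condition of (7). Draw the corresponding instance $x(\tau)$ with $\tau_1,\dots,\tau_q$ independent uniform leaves. If $\gamma$ is any map with at most $2^k$ values, then every readout satisfies $\mathbb E[c(y,x)/c^*(x)]\ge a/56$.*

*Proof.* Inequalities (8) and (9) do not use continuity. For a fixed value $z$, the variable $S(u(z),\tau)$ is a sum of $q$ independent terms. Each has mean $1$ and lies in an interval of length $1$. By Hoeffding's lemma, $q-S(u(z),\tau)$ is centered and sub-Gaussian with variance proxy $q/4$. The usual bound on the expected maximum of $2^k$ such variables gives

$$\mathbb E\Big[\min_zS(u(z),\tau)\Big]\ge q-\sqrt{qk\ln2/2}\ge k.$$

We conclude with (8) and (9). ∎

**Sampling in the prediction pipeline.** Suppose that the summary has $k'$ bits, that we draw $2^b$ perturbations of the parameters of a deterministic readout, and that we keep the best schedule. Conditionally on the perturbations, the index of the best schedule is a $b$-bit function of the instance, which we can append to the summary. Proposition 5 then applies with $k=k'+b$.

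## 5 Equivariant pipelines for the two stage spanning tree

We now remove every restriction on the context and keep only equivariance.

**Two stage maximum weight spanning tree.** An instance consists of a connected graph, first stage profits $c_e\ge0$, and second stage profits $d_{es}\ge0$ for $K$ scenarios $s$. A solution is a forest $E_1$ together with, for each scenario, a set $F_s$ disjoint from $E_1$ that completes it into a spanning tree. We maximize

$$\sum_{e\in E_1}c_e+\frac1K\sum_s\sum_{e\in F_s}d_{es}.$$

**Pipeline.** We use the pipeline of Parmentier (2021), written with profits instead of costs. The model outputs a pair $(\bar c_e,\bar d_e)$ for each edge. The layer computes a maximum spanning tree for the weights $\max(\bar c_e,\bar d_e)$, and assigns each tree edge to a stage that attains this maximum. The decoder keeps the resulting $E_1$ and completes it optimally in each scenario. It returns the better of this solution and the best solution with $E_1=\emptyset$.

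As in that paper, a guarantee must hold for every optimal solution of the layer. A model is *equivariant* if relabeling the vertices and edges relabels its output accordingly, and relabeling the scenarios leaves its output unchanged.

**Theorem 6.** *For every $K\ge2$, the best approximation ratio of this pipeline over all equivariant models is exactly $K/(2K-1)$. Moreover, for every $\varepsilon>0$, there is a single instance on which every equivariant model has ratio at most $K/(2K-1)+\varepsilon$.*

The guarantee in Section 4.3 of Parmentier (2021) therefore cannot be improved by richer equivariant features, by a deeper equivariant network, or by more computation. Sampling the parameters and keeping the best output does not help either, because each sample is an equivariant model. The theorem does not cover independent noise on the edges, or features that rely on an arbitrary tie-breaking, since both can break symmetry.

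*Proof.* The equivariant model $\bar c_e=c_e$, $\bar d_e=\frac1K\sum_sd_{es}$ returns at least $K/(2K-1)$ times the optimum on every instance (Escoffier et al., 2010, Theorem 6; Parmentier, 2021, Section 4.3). It remains to build the hard instance.

Let $M\ge3$ be a multiple of $K$. Take the torus grid on $\mathbb Z_M^2$, with scenarios indexed by $\mathbb Z_K$.

- A vertical edge $\{(i,j),(i,j+1)\}$ has $c_e=1$, and $d_{es}=0$ for all $s$.
- A horizontal edge $\{(i,j),(i+1,j)\}$ has $c_e=0$. It has $d_{es}=K$ if $j\equiv s\pmod K$, and $d_{es}=0$ otherwise.

Split the rows into $M/K$ strips of $K$ consecutive rows. In the first stage, buy the $K-1$ vertical edges of each column inside each strip. In any scenario, each strip contains one profitable row, and $M-1$ edges of that row can be added without creating a cycle. Completing these forests into spanning trees shows that the optimum is at least

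$$M^2\Big(1-\frac1K\Big)+\frac MK(M-1)K=\frac{2K-1}KM^2-M.$$

Every translation of the torus, combined with a cyclic shift of the scenarios, preserves the instance. An equivariant model therefore gives one pair to all vertical edges and one pair to all horizontal edges. Hence the layer has an optimal solution in which Kruskal's algorithm scans one class entirely before the other, and all tree edges of a class go to the same stage. There are two cases.

- The vertical edges are scanned first and assigned to the first stage. Then $E_1$ contains a spanning path of every column, that is, exactly $M(M-1)$ vertical edges. Any spanning tree containing them has $M-1$ other edges. The value is at most $M(M-1)+K(M-1)$.
- Otherwise, $E_1$ contains at most $M-1$ vertical edges. The total second stage profit available in a scenario is $M^2$, so the value is at most $M^2+M-1$.

The second bound also holds for $E_1=\emptyset$. The output thus has value at most $M^2+KM$, and the ratio is at most

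$$\frac{M^2+KM}{\frac{2K-1}KM^2-M}\ \xrightarrow[M\to\infty]{}\ \frac K{2K-1}.\qquad∎$$

## 6 Conclusion

We have determined how good a guarantee two families of pipelines can express. For sorting pipelines without post-processing, the best ratio decreases only as the fourth root of the width of a continuous summary, while two ranks give a constant ratio at every size. For the two stage spanning tree pipeline, the known ratio is already optimal among equivariant models under worst case tie-breaking.

Two questions remain for scheduling. We do not know the best constant achievable with ranks alone, nor whether restricting the summary to one layer of sum pooling changes the exponent $1/4$. Lemma 3 does not refer to scheduling, and may be useful for other optimization layers.

## A Proof of Lemma 3

### A.1 Background on fixed points and shifted grids

Brouwer's theorem states that every continuous map from a closed cube of $\mathbb R^k$ to itself has a fixed point.

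We also use the shifted grids from the proof of Kolmogorov's superposition theorem; see Ostrand (1965). For $\delta>0$ and $i\in[q]$, let

$$H_i=\big\{z\in\mathbb R^k:\ z_l\in\delta(i/q+\mathbb Z)\text{ for some }l\in[k]\big\}.$$

The complement of $H_i$ is a disjoint union of open cubes of side $\delta$, which we call the *cells* of grid $i$. The $q$ progressions $\delta(i/q+\mathbb Z)$ are at distance at least $\delta/q$ from one another. Each coordinate of a point $z$ is therefore at distance less than $\delta/(2q)$ from at most one of them. It follows that, for every $z\in\mathbb R^k$,

$$\operatorname{dist}(z,H_i)\ge\frac\delta{2q}\quad\text{for at least }q-k\text{ indices }i.\tag{10}$$

### A.2 Proof of the lemma

Let $\beta\ge0$ be the supremum in the statement, and suppose that $\beta<q-k$. Let $\mathcal B$ be a closed cube containing the compact set $\Gamma(\mathcal T^q)$. We first replace $u$ by a continuous map. We then build a continuous response to that map and take a fixed point.

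**Making $u$ continuous.** For $z\in\mathcal B$, let $\mathcal F_z=\{\tau:S(u(z),\tau)>\beta\}$. Since $u(z)$ is nonnegative, $\mathcal F_z$ is a finite union of sets of the form $\{\tau:\tau_i=(\omega_i,1)\text{ for all }i\in I\}$. It is therefore compact. By the definition of $\beta$, the compact set $\Gamma(\mathcal F_z)$ does not contain $z$.

The sets $\mathcal B\setminus\Gamma(\mathcal F_z)$ thus form an open cover of $\mathcal B$. Take a finite subcover, indexed by points $z_\alpha$, and a continuous partition of unity $(\psi_\alpha)$ subordinate to it. Since $\mathcal U$ is convex,

$$\bar u(z)=\sum_\alpha\psi_\alpha(z)\,u(z_\alpha)$$

defines a continuous map from $\mathcal B$ to $\mathcal U$. If $\psi_\alpha(\Gamma(\tau))>0$, then $\tau\notin\mathcal F_{z_\alpha}$. As $S$ is linear in its first argument, we obtain

$$S\big(\bar u(\Gamma(\tau)),\tau\big)\le\beta\quad\text{for all }\tau\in\mathcal T^q.\tag{11}$$

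**A continuous response.** Choose $\varepsilon\in(0,1)$ such that $(1-\varepsilon)(q-k)>\beta$. By uniform continuity, choose $\delta>0$ such that each entry of $\bar u$ varies by at most $\varepsilon$ on the intersection of $\mathcal B$ with any cube of side $\delta$.

Consider a cell of grid $i$ that meets $\mathcal B$, and pick a point $z'$ of the intersection. Row $i$ of $\bar u(z')$ has mean $1$, so some $\omega$ satisfies $\bar u_{i,\omega}(z')\ge1$. Label the cell with this $\omega$. Then $\bar u_{i,\omega}\ge1-\varepsilon$ on the whole intersection.

Define $g_i:\mathcal B\to\mathcal T$ to be the center of the star on $H_i$, and

$$g_i(z)=\Big(\omega,\ \min\Big(1,\frac{2q}\delta\operatorname{dist}(z,H_i)\Big)\Big)$$

on a cell with label $\omega$. This map is continuous on each cell, and it tends to the center as $z$ approaches $H_i$. Hence $g=(g_1,\dots,g_q)$ is continuous. By (10), at least $q-k$ coordinates of $g(z)$ are leaves, and so

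$$S\big(\bar u(z),g(z)\big)\ge(1-\varepsilon)(q-k)>\beta\quad\text{for all }z\in\mathcal B.\tag{12}$$

**Fixed point.** The map $\Gamma\circ g$ sends $\mathcal B$ continuously to itself. Brouwer's theorem gives a point $z$ with $\Gamma(g(z))=z$. For $\tau=g(z)$, inequalities (11) and (12) contradict each other. ∎
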